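# SHARP GENERALIZATION RATES FOR SCALAR GATED ORTHOGONAL RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Scalar Gated Orthogonal Recurrent Neural Network (SGORNN) combines two gates $\alpha,\beta$ with an orthogonal recurrent matrix built from $k$ sublayers of plane rotations. It was introduced with a width-free generalization bound of order $\alpha T/\sqrt m$, for $m$ sequences of length $T$, under the constraint $\beta\le 1-2\alpha$. We determine the width-free generalization rate for every $k$ and every pair of gates. It is governed by $\kappa=(1-\beta)/\alpha$. The rate is $m^{-1/2}$ if $\kappa>2^{k/2}$ and $m^{-(\log_2\kappa)/k+o(1)}$ if $1<\kappa\le 2^{k/2}$, in both cases with no growth in $T$. If $\kappa\le1$, it is $1/\sqrt{\log m}$ relative to the output range, however long the sequences become. The upper bounds extend to any orthogonal parametrization, and the lower bounds apply to every learning algorithm. In particular, the original bound is false for each $k\ge3$: at $\beta=1-2\alpha$ the correct exponent is $1/k$.

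## 1 INTRODUCTION

A useful generalization bound for a recurrent neural network (RNN) should tolerate both wide hidden layers and long inputs. For orthogonal RNNs these two requirements are hard to meet together. The bounds of Chen et al. (2020) and Cheng et al. (2024) grow polynomially with the width $h$. Size-independent bounds for deep networks (Golowich et al., 2018; Shamir, 2026) depend on Frobenius norms, and an orthogonal matrix has Frobenius norm $\sqrt h$. Magen & Shamir (2023) need a Frobenius bound on the first layer only, but on an unrolled RNN their result requires a sample size exponential in the length $T$. The length-independent bounds of Rácz et al. (2024) concern stable state-space layers.

Taylor-Melanson et al. (2021a) proposed SGORNN, which joins the scalar gates of FastRNN (Kusupati et al., 2019) to the rotation-based matrices of VPRNN (Taylor-Melanson et al., 2021b). Their main theorem asserts a width-free gap of order $\alpha T/\sqrt m$ whenever $\beta\le1-2\alpha$. This excludes the usual FastRNN choice $\beta=1-\alpha$, and it becomes vacuous on long sequences. Its proof also applies the contraction principle inside a Euclidean norm (their Equation 20). That step is invalid, and we show that the conclusion fails as well.

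We replace this theorem with one that covers all gates, and we prove matching lower bounds. A gate constraint does give the rate $m^{-1/2}$, even without the factor $T$, but the threshold for its coefficient is exactly $2^{k/2}$. Below the threshold, the exponent decreases continuously to zero. When no constraint is imposed, a logarithmic rate survives.

Our polynomial upper bounds build on path norms (Neyshabur et al., 2015; Theisen et al., 2019; Gonon et al., 2023). Path norms ignore the cancellations in an orthogonal matrix, so one might expect them to be loose here. We show that they give the exact exponent, by decoding a Reed–Muller code inside the recurrence. The logarithmic bound uses a different argument, which simulates the recurrence from a short random description of the input sequence.

Section 2 defines the model and states the two theorems. Section 3 derives the resulting rates and the counterexample, and Section 4 concludes. All proofs are in Appendix A.

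## 2 SGORNN

For inputs $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$, the hidden states $\mathbf h_t\in\mathbb R^h$ are

$$\mathbf h_0=\mathbf 0,\qquad \mathbf h_t=\alpha\,\sigma(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1})+\beta\,\mathbf h_{t-1}.\tag{1}$$

Here $\sigma$ is the ReLU and $\mathbf U=\phi(\Theta)$ is orthogonal. As in the original analysis, the gates $\alpha,\beta\in(0,1)$ are fixed and biases are absorbed into $\mathbf W$. The VPRNN mapping with $k$ sublayers is

$$\phi(\Theta)=\mathbf R_1\mathbf Q_1\cdots\mathbf R_k\mathbf Q_k,\tag{2}$$

where each $\mathbf R_j$ is block diagonal with trainable $2\times2$ rotations and each $\mathbf Q_j$ is a fixed permutation matrix.

We assume $\|\mathbf x_t\|_2\le R_{\mathbf x}$. Let $\mathcal F$ be the class of maps $\mathbf X\mapsto\mathbf v^\top\mathbf h_T$ with $\|\mathbf W\|_F\le R_{\mathbf W}$, $\|\mathbf v\|_2\le R_{\mathbf v}$ and $\Theta$ arbitrary. Put $\mathcal C=R_{\mathbf x}R_{\mathbf W}R_{\mathbf v}$. The gates enter our results through

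$$\kappa=\frac{1-\beta}{\alpha},\qquad \lambda_T=\alpha\sum_{t=0}^{T-1}\beta^t,\qquad \Gamma_T=\alpha\sum_{t=0}^{T-1}(\alpha+\beta)^t .$$

The original constraint reads $\kappa\ge2$, and the FastRNN choice is $\kappa=1$. We always have $\lambda_T\le\min\{\alpha T,1/\kappa\}$. Functions in $\mathcal F$ are bounded by $\mathcal C\Gamma_T$, where $\Gamma_T=\alpha T$ if $\kappa=1$ and $\Gamma_T\le1/(\kappa-1)$ if $\kappa>1$.

The mapping $\phi$ enters through any number $\mu>1$ such that $\|\,|\phi(\Theta)|\,\|_2\le\mu$ for all $\Theta$, with absolute values taken entrywise. For Equation 2 we may take

$$\mu=2^{k/2},$$

because $|\mathbf A\mathbf B|\le|\mathbf A||\mathbf B|$ entrywise and $\|\,|\mathbf R_j|\,\|_2\le\sqrt2$. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Generalization Bound

We first recall the earlier claim. Let $\sigma_y$ be a 1-Lipschitz output activation, and let $L$ be a loss with values in $[0,B_L]$ that is 1-Lipschitz in the prediction. For an i.i.d. sample of size $m$, write

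$$\operatorname{gap}(f)=\mathbb E\,L\big(y,\sigma_y(f(\mathbf X))\big)-\frac1m\sum_{i=1}^mL\big(y^{(i)},\sigma_y(f(\mathbf X^{(i)}))\big).$$

Theorem 1 of Taylor-Melanson et al. (2021a), read uniformly over the class as in its proof, states that if $\kappa\ge2$, then with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}\operatorname{gap}(f)\le4\mathcal C\frac{\alpha T}{\sqrt m}+3B_L\sqrt{\frac{\log(2/\delta)}{m}}.\tag{3}$$

Our replacement is the following.

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, let $h,n,T$ and $\phi$ be arbitrary, and let $m\ge2$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\operatorname{gap}(f)\le2\,\mathcal C\,\varepsilon_m+3B_L\sqrt{\frac{\log(2/\delta)}{2m}},$$

*where $\varepsilon_m$ may be chosen as follows.*

*(a) If $\kappa>\mu$, then*
$$\varepsilon_m=\frac{12}{(1-\mu/\kappa)^{3/2}}\cdot\frac{\lambda_T}{\sqrt m}.$$

*(b) If $1<\kappa\le\mu$, then, with $\theta=\frac{\log\kappa}{2\log\mu}$ and $J=\big\lceil\frac{\log m}{2\log\mu}\big\rceil$,*
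$$\varepsilon_m=\Big(11J^{3/2}+\frac{\kappa}{\kappa-1}\Big)\frac{\lambda_T}{m^{\theta}}.$$

*(c) For every $\kappa$,*
$$\varepsilon_m=\frac{C\,\Gamma_T}{\sqrt{\log m}}.$$

Parts (a) and (b) are bounded uniformly in $T$. For VPRNN we have $\theta=(\log_2\kappa)/k$, and the constraint $\beta\le1-2^{k/2+1}\alpha$ gives $\varepsilon_m\le34\lambda_T/\sqrt m$ at every width and length.

In part (c), the length appears only through the output range. By comparison, Theorem 2 of Magen & Shamir (2023), applied with first layer $\mathbf I_T\otimes\mathbf W$, gives order $\Gamma_T\sqrt{T\log\log m/\log m}$. Part (c) removes the factor $\sqrt{T\log\log m}$.

### 2.2 Matching Lower Bounds

We say that $\mathcal F$ *shatters $N$ sequences with separation $\gamma$* if there is a number $s$ such that, for every subset $B$ of the sequences, some $f\in\mathcal F$ equals $s$ outside $B$ and is at least $s+\gamma$ on $B$.

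**Theorem 2.** *Let $k\ge1$, $\alpha,\beta\in(0,1)$, $T\ge1$ and $N\ge C$. In each case below, there are dimensions $h,n$ and permutations $\mathbf Q_1,\dots,\mathbf Q_k$ for which the class $\mathcal F$ defined by Equation 2 shatters $N$ sequences with separation $\mathcal C\gamma$.*

*(a) Without further assumptions, $\gamma=\lambda_T/\sqrt N$.*

*(b) If $\kappa>1$ and $(1-\beta)T\ge C\log N$, then*
$$\gamma=N^{-(\log_2\kappa)/k}\,(2\kappa)^{-C\sqrt{\log N}\,\log\log N}.$$
*Here $n=O(\log N)$, $N\le h\le N^{1+o(1)}$, and only $\mathbf W$ depends on the subset.*

*(c) If $\kappa\le1$ and $\alpha T\ge CN\log N$, then $\gamma=c\,\Gamma_T/\sqrt{\log N}$.*

Theorems 1 and 2 are proved in Appendices A.1 and A.2.

## 3 CONSEQUENCES FOR THE GATE CONSTRAINT

Take $\mathcal C=1$ and the mapping of Equation 2. Let $\Delta_m$ be the supremum of $\mathbb E\sup_{f\in\mathcal F}\operatorname{gap}(f)$ over all dimensions, permutations, output activations, losses and distributions.

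**Corollary 1.** *Fix $k$, $\alpha$ and $\beta$. As $m\to\infty$, the following rates hold uniformly over the stated lengths.*

| Gates | $\Delta_m$ | Lengths |
|---|---|---|
| $\beta<1-2^{k/2}\alpha$ | $\Theta(m^{-1/2})$ | all $T$ |
| $1-2^{k/2}\alpha\le\beta<1-\alpha$ | $m^{-(\log_2\kappa)/k+o(1)}$ | $(1-\beta)T\ge C\log m$ |
| $\beta\ge1-\alpha$ | $\Theta(\Gamma_T/\sqrt{\log m})$ | $\alpha T\ge Cm\log m$ |

*These are also the worst-case minimax rates for the excess risk relative to $\mathcal F$. Moreover, if $k\ge3$ and $\beta=1-2\alpha$, then for each $\delta$ and all large $m$ there is an instance on which Equation 3 fails with probability one.*

At the boundary of the original constraint, the exponent is therefore $\min\{1/2,1/k\}$. The original experiments let $k=2\lceil\log_2h\rceil$ grow with the width. For that choice, no fixed gates with $\kappa>1$ give any width-free polynomial rate (Appendix A.3). Theorem 1(c) still shows that these models generalize uniformly in width and length.

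## 4 CONCLUSIONS

The width-free generalization rate of SGORNN has three regimes, separated at $\beta=1-2^{k/2}\alpha$ and $\beta=1-\alpha$. We have determined the order of the gap in the outer regimes and its exponent in the middle one. The original bound fails from three sublayers onward, and a stronger constraint of the same linear form yields the rate $m^{-1/2}$ at all lengths.

Our lower bounds are worst-case: they choose the permutations and let the width grow with $m$. At a small fixed width, parameter counting can do better. It remains open to determine the factor $m^{o(1)}$ in the middle regime, the rates for random permutations, and the exact rate when $\kappa>1$ and $k$ is unrestricted.

## A PROOFS OF THE THEOREMS AND DETAILS OF THE COROLLARY

By positive homogeneity we take $R_{\mathbf x}=R_{\mathbf W}=R_{\mathbf v}=1$. Vector norms are Euclidean. We write $\lambda=\lambda_T$, $\Gamma=\Gamma_T$ and $\rho=\alpha+\beta$. Other auxiliary symbols are local to each part.

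### A.1 Proof of Theorem 1

Fix a sample, and let $\mathcal R_m(\mathcal F)=\frac1m\mathbb E_\epsilon\sup_{f}\sum_i\epsilon_if(\mathbf X^{(i)})$ for independent uniform signs $\epsilon_i$. The standard Rademacher bound and the scalar contraction lemma (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7) give, with probability at least $1-\delta$,

$$\sup_f\operatorname{gap}(f)\le2\mathcal R_m(\mathcal F)+3B_L\sqrt{\log(2/\delta)/(2m)}.$$

It therefore suffices to prove $\mathcal R_m(\mathcal F)\le\varepsilon_m$. We use three known facts.

**(F1)** If $\varphi_1,\dots,\varphi_m$ have norm at most $\Lambda$ in a Hilbert space and $\eta>0$, then by bounded differences
$$\mathbb E\exp\Big(\eta\Big\|\sum_i\epsilon_i\varphi_i\Big\|\Big)\le\exp\big(\eta\Lambda\sqrt m+\eta^2\Lambda^2m/2\big).$$

**(F2)** For bounded $A\subset\mathbb R^m$ and $\eta>0$,
$$\mathbb E\exp\Big(\eta\sup_{a\in A}\sum_i\epsilon_i\sigma(a_i)\Big)\le\mathbb E\exp\Big(\eta\sup_{a\in A}\sum_i\epsilon_ia_i\Big)$$
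(Ledoux & Talagrand, 1991, Equation 4.20). By symmetry, the same holds with absolute values around both sums if the right side is doubled.

**(F3)** Every finite $Y\subset\mathbb R^r$ has nonempty subsets $A_j$ with $|A_j|\le2^{2^j}$ such that
$$\max_{\mathbf y\in Y}\sum_{j\ge1}2^{j/2}\operatorname{dist}(\mathbf y,A_j)\le C_0\,\mathbb E\max_{\mathbf y\in Y}\mathbf g^\top\mathbf y,$$
where $\mathbf g$ is standard Gaussian and $C_0$ is absolute. This is the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1).

#### Parts (a) and (b)

The following lemma adapts the exponential peeling of Golowich et al. (2018). We peel applications of $\mathbf U$ rather than time steps, so $T$ does not appear.

**Lemma 1.** *If $\kappa>1$, then for every integer $J\ge1$ and every real $\nu\ge1$, with $\tau=1+1/\nu$,*
$$\mathcal R_m(\mathcal F)\le4\lambda\sqrt{\frac\nu m}\,\sum_{j=0}^{J-1}(\tau\lambda\mu)^j+\frac{\lambda^{J+1}}{1-\lambda}.$$

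*Proof.* Put $\pi_{t,s}=\alpha\beta^{t-s}/\lambda$, so that $\sum_{s=1}^t\pi_{t,s}\le1$ for $t\le T$. Equation 1 becomes
$$\mathbf h_t=\lambda\sum_{s=1}^t\pi_{t,s}\,\sigma(\mathbf W\mathbf x_s+\mathbf U\mathbf h_{s-1}).$$
Define $\mathbf h^{[0]}_t=\mathbf 0$ and, for $j\ge1$,
$$\mathbf u^{[j]}_t=\mathbf W\mathbf x_t+\mathbf U\mathbf h^{[j-1]}_{t-1},\qquad\mathbf h^{[j]}_t=\lambda\sum_{s=1}^t\pi_{t,s}\,\sigma(\mathbf u^{[j]}_s).$$
Since $\lambda<1$, we have $\max_t\|\mathbf h_t\|\le\lambda/(1-\lambda)$. Induction on $j$ then gives
$$\max_t\|\mathbf h_t-\mathbf h_t^{[j]}\|\le\lambda^{j+1}/(1-\lambda).\tag{4}$$

Let $\mathbf w$ be the vector of row norms of $\mathbf W$. Set $\mathbf b^{[0]}=\mathbf 0$ and $\mathbf b^{[j]}=\mathbf w+\tau\lambda|\mathbf U|\mathbf b^{[j-1]}$, so that $\|\mathbf b^{[J]}\|\le\sum_{j<J}(\tau\lambda\mu)^j$. For each neuron $p$, let $g^{[j]}_{t,p}=u^{[j]}_{t,p}/b^{[j]}_p$. If the denominator vanishes, so does the numerator, and we set $g^{[j]}_{t,p}=0$.

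By the definition of $\mathbf b^{[j]}$, the function $g^{[j]}_{t,p}$ is a convex combination of a linear form in $\mathbf x_t$ of norm at most one and of the functions
$$\pm\tau^{-1}\sum_s\pi_{t-1,s}\,\sigma\big(g^{[j-1]}_{s,p'}\big),\qquad p'=1,\dots,h.$$
Let $Z_{j,t}=\sup_{\mathbf W,\Theta,p}|\sum_i\epsilon_ig^{[j]}_{t,p}(\mathbf X^{(i)})|$, and define $Z'_{j,t}$ in the same way with $\sigma(g^{[j]}_{t,p})$. Then
$$Z_{j,t}\le\max\Big\{\Big\|\sum_i\epsilon_i\mathbf x^{(i)}_t\Big\|,\ \tau^{-1}\sum_s\pi_{t-1,s}Z'_{j-1,s}\Big\}.$$

Put $M_j=\max_t\mathbb Ee^{\eta Z_{j,t}}$ and $M=e^{\eta\sqrt m+\eta^2m/2}$. By (F1), (F2) and Jensen's inequality,
$$M_1\le M,\qquad M_j\le M+(2M_{j-1})^{1/\tau}.$$
Because $(2^{2\nu+2}M)^{1/\tau}\le2^{2\nu}M$, induction gives $M_j\le2^{2\nu+1}M$ for all $j$. Applying (F2) once more,
$$\mathbb EZ'_{J,s}\le\inf_{\eta>0}\Big(\sqrt m+\frac{\eta m}2+\frac{(2\nu+2)\log2}\eta\Big)\le4\sqrt{\nu m}.$$
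Finally, $|\sum_i\epsilon_i\mathbf v^\top\mathbf h_T^{[J]}(\mathbf X^{(i)})|\le\lambda\|\mathbf b^{[J]}\|\sum_s\pi_{T,s}Z'_{J,s}$. Together with Equation 4, this proves the lemma. ∎

For (a), take $\nu=2/(1-\mu/\kappa)$. Then $\tau\lambda\mu\le1-1/\nu$. Letting $J\to\infty$ gives $\mathcal R_m(\mathcal F)\le4\lambda\nu^{3/2}/\sqrt m\le\varepsilon_m$.

For (b), take $\nu=J$, with $J$ as in the theorem. For $j<J$ we have $\tau^j\le e$ and $(\lambda\mu)^j\le\mu^{j(1-2\theta)}\le m^{1/2-\theta}$. Also $\lambda^J\le\kappa^{-J}\le m^{-\theta}$ and $1/(1-\lambda)\le\kappa/(\kappa-1)$. Since $4e<11$, the claim follows.

#### Part (c)

The argument combines (F3) with unbiased multilevel estimation (Rhee & Glynn, 2015). Daniely & Granot (2019) and Shamir (2026) use random descriptions of the network, whereas we describe the input. The projection in Step 1 also appears in Shamir (2026).

**Step 1: reduction to finitely many input maps.** Let $w_t=\alpha\rho^{T-t}/\Gamma$, so that $\sum_tw_t=1$. The update in Equation 1 is $\rho$-Lipschitz in the state and $\alpha$-Lipschitz in $\mathbf W\mathbf x_t$. Hence replacing $\mathbf W$ by $\mathbf W'$ changes the output by at most $\Gamma\sum_tw_t\|(\mathbf W-\mathbf W')\mathbf x_t\|$.

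Let $r=\lceil\log m\rceil$, padding the inputs with zeros if $n<r$. The matrix $\frac1m\sum_{i,t}w_t\mathbf x_t^{(i)}\mathbf x_t^{(i)\top}$ has trace at most one. Let $\mathbf E\in\mathbb R^{n\times r}$ hold its leading $r$ eigenvectors. The other eigenvalues are at most $1/r$. By Cauchy–Schwarz, replacing $\mathbf W$ by $\mathbf W\mathbf E\mathbf E^\top$ changes the output by at most $\Gamma/\sqrt r$ on average over the sample.

By polar decomposition, $\mathbf W\mathbf E=\mathbf B\mathbf V$ with $\|\mathbf B\|_2\le1$, $\mathbf V\in\mathbb R^{r\times r}$ and $\|\mathbf V\|_F\le1$. Round $\mathbf V$ to an $r^{-1/2}$-net $\mathcal V$ of the Frobenius unit ball, with $|\mathcal V|\le(3\sqrt r)^{r^2}$. This costs a further $\Gamma/\sqrt r$.

Now fix $\mathbf V\in\mathcal V$ and put $\mathbf y_{i,t}=\mathbf V\mathbf E^\top\mathbf x_t^{(i)}$. On example $i$, the rounded network runs
$$\mathbf h_t=\Phi(\mathbf h_{t-1},\mathbf y_{i,t}),\qquad\Phi(\mathbf h,\mathbf y)=\beta\mathbf h+\alpha\sigma(\mathbf U\mathbf h+\mathbf B\mathbf y).$$
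Its output $f_i$ lies in $[-\Gamma,\Gamma]$.

**Step 2: a random description of each sequence.** Apply (F3) to $Y=\{\mathbf 0\}\cup\{\mathbf y_{i,t}\}$. Its Gaussian average is at most $\mathbb E\|\mathbf V^\top\mathbf g\|\le1$. Put $A_0=\{\mathbf 0\}$, and take $A_j=Y$ for all large $j$. Let $\pi_j\mathbf y$ be a nearest point to $\mathbf y$ in $A_j$. The triangle inequality gives an absolute constant $C_1$ with
$$\sum_{j\ge1}2^{j/2}\|\pi_j\mathbf y-\pi_{j-1}\mathbf y\|\le C_1\qquad(\mathbf y\in Y).\tag{5}$$

Let $\mathcal E_i$ be the finite set of tuples $e=(t,j,\mathbf a,\mathbf a')$ with $j\ge1$, $\mathbf a=\pi_j\mathbf y_{i,t}$, $\mathbf a'=\pi_{j-1}\mathbf y_{i,t}$ and $\mathbf a\ne\mathbf a'$. Let $\mathcal E=\bigcup_i\mathcal E_i$, and put
$$K=\frac{\log m}{10+8C_1},\qquad p_e=Kw_t2^{-j/2}\|\mathbf a-\mathbf a'\|.$$
Let $P_i$ be the law of independent Poisson counts $\xi=(\xi_e)_{e\in\mathcal E}$ with means $p_e\mathbf 1[e\in\mathcal E_i]$. For any count vector $\xi$, define $\tilde{\mathbf h}_0=\mathbf 0$ and
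$$\tilde{\mathbf h}_t=\Phi(\tilde{\mathbf h}_{t-1},\mathbf 0)+\sum_{e=(t,j,\mathbf a,\mathbf a')\in\mathcal E}\frac{\xi_e}{p_e}\Big[\Phi(\tilde{\mathbf h}_{t-1},\mathbf a)-\Phi(\tilde{\mathbf h}_{t-1},\mathbf a')\Big],$$
where the sum is over the tuples with time index $t$. This recursion does not depend on $i$.

Under $P_i$, condition on the counts before time $t$. By telescoping, $\tilde{\mathbf h}_t$ has mean $\Phi(\tilde{\mathbf h}_{t-1},\mathbf y_{i,t})$. Each tuple of $\mathcal E_i$ at time $t$ adds variance at most $\alpha^2\|\mathbf a-\mathbf a'\|^2/p_e$. Equation 5 therefore gives
$$\mathbb E\|\tilde{\mathbf h}_t-\mathbf h_t\|^2\le\rho^2\,\mathbb E\|\tilde{\mathbf h}_{t-1}-\mathbf h_{t-1}\|^2+\frac{\alpha^2C_1}{Kw_t}.$$
Since $\alpha\rho^{T-t}=\Gamma w_t$, iterating yields $\mathbb E\|\tilde{\mathbf h}_T-\mathbf h_T\|^2\le\Gamma^2C_1/K$. Let $G(\xi)$ be $\mathbf v^\top\tilde{\mathbf h}_T$ clipped to $[-\Gamma,\Gamma]$. Then
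$$\mathbb E_{P_i}|G-f_i|\le\Gamma\sqrt{C_1/K}.\tag{6}$$

**Step 3: a common reference law.** Let $P_0$ be the law of independent Poisson counts with means $p_e2^{-2^{j+1}}$. For each $(t,j)$ there are at most $2^{2^{j+1}}$ tuples, and $\|\mathbf a-\mathbf a'\|\le2$. These means therefore sum to at most $2K\sum_{j\ge1}2^{-j/2}\le5K$. Comparing Poisson probabilities,
$$P_i(\xi)/P_0(\xi)\le e^{5K}2^{\ell(\xi)},\qquad\ell(\xi)=\sum_e2^{j+1}\xi_e.$$

By Equation 5, $\mathbb E_{P_i}\ell\le2C_1K$. So the event $\{\ell\le4C_1K\}$ has $P_i$-probability at least $1/2$. Let $\varphi_i^{\mathbf V}$ be the density, relative to $P_0$, of $P_i$ conditioned on this event. Then
$$\|\varphi_i^{\mathbf V}\|_{L^2(P_0)}^2\le\sup\varphi_i^{\mathbf V}\le2e^{(5+4C_1)K}=2\sqrt m.$$
Conditioning at most doubles the left side of Equation 6, so
$$\big|f_i-\langle G,\varphi_i^{\mathbf V}\rangle_{L^2(P_0)}\big|\le2\Gamma\sqrt{C_1/K}.$$

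The law $P_0$ and the functions $\varphi_i^{\mathbf V}$ depend only on the sample and on $\mathbf V$. The parameters $\mathbf U,\mathbf B,\mathbf v$ enter only through $G$, which has norm at most $\Gamma$. Thus
$$\mathcal R_m(\mathcal F)\le\frac{2\Gamma}{\sqrt r}+2\Gamma\sqrt{\frac{C_1}K}+\frac\Gamma m\,\mathbb E\max_{\mathbf V\in\mathcal V}\Big\|\sum_i\epsilon_i\varphi_i^{\mathbf V}\Big\|.$$
By (F1), the last term is at most $\sqrt2\,\Gamma m^{-1/4}(1+\sqrt{2\log|\mathcal V|})$. All three terms are $O(\Gamma/\sqrt{\log m})$. ∎

### A.2 Proof of Theorem 2

We build feedforward circuits and place them inside the recurrence.

A *round* splits an even number of wires into pairs and applies a $2\times2$ orthogonal matrix, possibly the identity, to each pair. Its *wiring* consists of the pairing and the list of pairs that receive reflections. A *circuit of depth $D$* computes $\mathbf v_0^\top\mathbf z_D$, where
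$$\mathbf z_0=\sigma(\mathbf W_0\mathbf x),\qquad\mathbf z_j=\sigma(\mathbf U_j\mathbf z_{j-1}),$$
and each $\mathbf U_j$ is a product of $k$ rounds. Idle wires keep their values, and zero rows of $\mathbf W_0$ supply zero wires. Define
$$a_j=\alpha^{j+1}\sum_{t=j}^{T-1}\binom tj\beta^{t-j}=\kappa^{-(j+1)}\Pr\big[\operatorname{Bin}(T,1-\beta)\ge j+1\big].\tag{7}$$
The second expression follows by summing over the time of the $(j+1)$-th success.

**Lemma 2.** *Take a circuit with $\|\mathbf W_0\|_F,\|\mathbf v_0\|\le1$ and an integer $H\ge1$. There is a SGORNN of the form in Equation 2, with $\|\mathbf W\|_F,\|\mathbf v\|\le1$, whose output on each constant sequence $(\mathbf x,\dots,\mathbf x)$ is the circuit output multiplied by*
$$\frac1H\sum_{i,i'=0}^{H-1}a_{D+i+i'}.\tag{8}$$
*Its width is $D+2H$ times the number of wires, and its permutations depend only on $H$ and the wirings.*

*Proof.* Arrange blocks of neurons, indexed by $j=1-H,\dots,D+H$, in a cycle. The matrix $\mathbf U$ maps each block to the next. The link into block $j$ is $\mathbf U_j$ for $1\le j\le D$, is $-\mathbf I$ for $j=D+H$, and is $\mathbf I$ otherwise. Each block $j\le0$ has input matrix $\mathbf W_0/\sqrt H$. Each block $D\le j<D+H$ has readout $\mathbf v_0/\sqrt H$. All other input and readout weights are zero.

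States are nonnegative, so the last block remains zero. Emami et al. (2019) use a silent block for a similar purpose. Extend the notation by $\mathbf z_j=\mathbf z_0$ for $j<0$ and $\mathbf z_j=\mathbf z_D$ for $j>D$. We use positive homogeneity and the identity $\sigma(s\sigma(\mathbf u)+s'\mathbf u)=(s+s')\sigma(\mathbf u)$ for $s,s'\ge0$. By induction on $t$, block $j<D+H$ holds $s_j(t)\mathbf z_j$, where
$$s_j(t)=\beta s_j(t-1)+\alpha s_{j-1}(t-1)+\alpha H^{-1/2}\mathbf 1[j\le0],$$
with $s_j(0)=0$ and $s_{-H}\equiv0$. In this linear recursion, a unit source contributes $a_l$ at time $T$ to the block $l$ places downstream. This gives Equation 8.

The matrix $\mathbf U$ is a product of $k$ rounds and a permutation. A plane reflection is a rotation times a swap, so each round equals $\mathbf P\mathbf R\mathbf P'$ for permutations determined by its wiring. Relabelling the neurons moves the leftmost permutation to the right end, which gives Equation 2. ∎

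#### Part (a)

Take $D=0$, $H=1$ and inputs $\mathbf e_1,\dots,\mathbf e_N$. Read out a single wire whose row of $\mathbf W_0$ is $\mathbf 1_B^\top/\sqrt N$. The separation is $a_0/\sqrt N=\lambda/\sqrt N$.

#### Part (b)

By Equation 7, each step of a circuit costs a factor of about $\kappa$. We must therefore shatter $N$ points in depth $(1+o(1))(\log_2N)/k$, with all other losses of order $N^{o(1)}$.

Set
$$r=\lceil\sqrt{\log_2N}\rceil,\qquad b=r+\lceil\log_2r\rceil,\qquad q=2^b,\qquad\ell=rb.$$
For large $N$ we have $r\ge2$ and $4\ell\le q-2$. Identify $\mathbb F_q^r$ with $\mathbb F_2^\ell$ as an $\mathbb F_2$-vector space. Fix $A\subset\mathbb F_q$ with $|A|=2^r$. We shatter all $2^{r^2}\ge N$ points $u\in A^r$, each presented as $\bar u=(1,\text{bits of }u)\in\{0,1\}^{\ell+1}$.

**Step 1: encoding the subset.** We use the classical decoding of low-degree polynomials along lines (Beaver & Feigenbaum, 1990). Let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Given $B\subseteq A^r$, interpolate a polynomial $P$ of total degree at most $r(|A|-1)\le q-2$ such that, for $u\in A^r$, we have $\psi(P(u))=-1$ exactly when $u\in B$.

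Let $P'$ be a uniformly random polynomial in $r$ variables of total degree at most $q-3$. For $\zeta\in\mathbb F_q\setminus\{0\}$ and $\eta\in\mathbb F_q^r$, put
$$F_\zeta(\eta)=\psi\big(P(\zeta\eta)+\zeta P'(\zeta\eta)\big).$$
Polynomials of degree at most $q-3$ interpolate any values at any $q-2$ points. So, for each $\zeta$, the values of $F_\zeta$ are $(q-2)$-wise independent uniform signs.

The univariate polynomial $\zeta\mapsto P(u+\zeta\eta)+\zeta P'(u+\zeta\eta)$ has degree at most $q-2$, so its values over $\mathbb F_q$ sum to zero. Therefore
$$\prod_{\zeta\ne0}F_\zeta(\eta+\zeta^{-1}u)=\psi(P(u))\qquad\text{for every }\eta.\tag{9}$$

**Step 2: a Fourier transform that passes through the ReLU.** For $\xi\in\mathbb F_2^\ell$, let $|\xi|$ be its parity. For $j=1,\dots,\ell$, define
$$(\mathbf M_j\mathbf z)(\xi)=\frac{\mathbf z(\xi+e_j)+(-1)^{|\xi|}\mathbf z(\xi)}{\sqrt2}.$$
This is a round on the pairs $\{\xi,\xi+e_j\}$. Let $\boldsymbol\omega(\xi)$ be $1+\sqrt2$ for even $\xi$ and $1$ for odd $\xi$. Then $\mathbf M_j\boldsymbol\omega=\boldsymbol\omega$ for every $j$. A multiple of this common positive fixed vector will keep all wires nonnegative.

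Let $\mathbf M=\mathbf M_\ell\cdots\mathbf M_1$. There is one path from input $\xi$ to output $\eta$, and it gives
$$\mathbf M_{\eta\xi}=2^{-\ell/2}(-1)^{\sum_j(1+\eta_j+\xi_j)(\eta_1+\dots+\eta_j+\xi_{j+1}+\dots+\xi_\ell)}.$$
The exponent is quadratic over $\mathbb F_2$. It can thus be written as $\chi(\eta)+\chi'(\xi)+\eta^\top\Lambda\xi$ for Boolean functions $\chi,\chi'$ and a binary matrix $\Lambda$. Define
$$\mathbf s^{\zeta,u}(\eta)=(-1)^{\chi(\eta)}F_\zeta(\eta+\zeta^{-1}u),\qquad\mathbf y_j^{\zeta,u}=\mathbf M_j\cdots\mathbf M_1\mathbf M^\top\mathbf s^{\zeta,u}\quad(0\le j\le\ell).$$
In particular $\mathbf y_\ell^{\zeta,u}=\mathbf s^{\zeta,u}$.

Each number $\mathbf y_j^{\zeta,u}(\xi)$ is a linear combination of $4\ell$-wise independent signs with a coefficient vector of norm one. Its $4\ell$-th moment is at most $(4\ell-1)!!\le(4\ell)^{2\ell}$. There are at most $2^{4\ell}$ tuples $(\zeta,u,j,\xi)$. Summing these moments shows that we can fix $P'$ so that
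$$|\mathbf y_j^{\zeta,u}(\xi)|\le K:=4\sqrt\ell\qquad\text{for all }\zeta,u,j,\xi.\tag{10}$$

Shifting the summation variable in $\mathbf M^\top\mathbf s^{\zeta,u}$ shows that $\mathbf y_0^{\zeta,u}(\xi)$ depends on $u$ only through the factor $(-1)^{(\zeta^{-1}u)^\top\Lambda\xi}$. The map $u\mapsto\zeta^{-1}u$ is $\mathbb F_2$-linear. Hence
$$\mathbf y_0^{\zeta,u}(\xi)=c_{\zeta,\xi}\big(2\pi_{\zeta,\xi}(u)-1\big),\qquad0\le c_{\zeta,\xi}\le K,\tag{11}$$
where $\pi_{\zeta,\xi}(u)\in\{0,1\}$ is the XOR of a subset of the coordinates of $\bar u$.

**Step 3: the circuit.** From nonnegative wires $x,x'$, three steps compute $2^{-3/2}|x-x'|$:

1. Split each wire into two copies scaled by $2^{-1/2}$, using zero wires.
2. Form $\sigma(x-x')/2$ and $\sigma(x'-x)/2$.
3. Form their sum divided by $\sqrt2$.

Unused outputs remain idle. A binary tree of these gadgets with $q$ leaves, which we call a *parity tree*, has depth $3b$. It maps $q$ bits of a common amplitude to their XOR, with the amplitude multiplied by $q^{-3/2}$. Constant wires are available from the first coordinate of $\bar u$. The circuit has three stages.

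*Loading.* For each $(\zeta,\xi)$, feed a parity tree with the bits defining $\pi_{\zeta,\xi}$, at amplitude $2\sqrt2\,c_{\zeta,\xi}q^{3/2}$, and put zeros on the remaining leaves. In one more step, add the constant wire $\sqrt2(K\boldsymbol\omega(\xi)-c_{\zeta,\xi})\ge0$ and divide by $\sqrt2$. By Equation 11, the resulting wires for $\zeta$ hold $K\boldsymbol\omega+\mathbf y_0^{\zeta,u}$.

*Transform.* For all $\zeta$ in parallel, apply $\mathbf M_1,\dots,\mathbf M_\ell$, using $k$ rounds per step. By Equation 10, the vectors $K\boldsymbol\omega+\mathbf y_j^{\zeta,u}$ are nonnegative, so the ReLU does not change them. The result is $K\boldsymbol\omega+\mathbf s^{\zeta,u}$.

*Decoding.* Subtract wire $(\zeta,\eta)$ from a constant wire $K\boldsymbol\omega(\eta)+1$ and divide by $\sqrt2$. This gives $\sqrt2\,\mathbf 1[\mathbf s^{\zeta,u}(\eta)=-1]$. For each $\eta$, feed these $q-1$ wires and the constant $\sqrt2\chi(\eta)$ to a parity tree. Since $q$ is even, the occurrences of $\chi(\eta)$ cancel. By Equation 9, each tree outputs $\sqrt2q^{-3/2}\mathbf 1[u\in B]$.

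Give each of these $2^\ell$ outputs the readout weight $2^{-\ell/2}$. Then $\|\mathbf v_0\|=1$, the circuit output is $2^{\ell/2}\sqrt2q^{-3/2}\mathbf 1[u\in B]$, and the depth is
$$D=\lceil\ell/k\rceil+6b+2.$$
Only $\mathbf W_0$ depends on $B$.

**Step 4: norms.** The matrix $\mathbf W_0$ has at most $2^\ell q(\ell+3)\le2^\ell q^2$ nonzero entries, each at most $3Kq^{3/2}\le6q^2$. Hence $\|\mathbf W_0\|_F\le6q^32^{\ell/2}$. Also $\|\bar u\|\le\sqrt q$. Dividing by these two bounds leaves a separation of at least $q^{-6}$.

Apply Lemma 2 with $H=1$. Since $D=O(\log N)$, the hypothesis gives $(1-\beta)T\ge8(D+1)$. By Chebyshev's inequality and Equation 7, $a_D\ge\frac12\kappa^{-(D+1)}$. The separation is therefore at least $\frac12\kappa^{-(D+1)}2^{-6b}$.

Now $\ell=\log_2N+O(\sqrt{\log N}\log\log N)$ and $b=O(\sqrt{\log N})$, which gives the stated $\gamma$. The input dimension is $\ell+1$, and the width lies between $2^\ell\ge N$ and $O(D2^\ell q^2)=N^{1+o(1)}$.

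#### Part (c)

Here depth is cheap, so we test the points one at a time.

**Step 1: the points.** Let $d=2\lceil16\log N\rceil\ge24$. There are vectors $\mathbf c^1,\dots,\mathbf c^N\in\{\pm1\}^d$ with $c^i_{2s}=-c^i_{2s-1}$ for all $s$, and $\langle\mathbf c^i,\mathbf c^j\rangle\le d/2$ for $i\ne j$. Indeed, by Hoeffding's inequality, a random pair of such vectors violates the last condition with probability at most $e^{-d/16}\le N^{-2}$.

We use an accumulator wire, a reference wire and $d$ data wires. For $\mathbf c'\in\{\mathbf 0,\mathbf c^1,\dots,\mathbf c^N\}$, their initial values are
$$\mathbf z(\mathbf c')=\big(2\sqrt d,\ 5\sqrt{d/8},\ 4+c'_1,\dots,4+c'_d\big).$$
Note that $\langle\mathbf z(\mathbf 0),\mathbf z(\mathbf c')\rangle=\|\mathbf z(\mathbf 0)\|^2\le24d$.

**Step 2: the test for a codeword $\mathbf c$.** At step $t=1,\dots,d$, rotate the accumulator $x$ and the $t$-th data wire $z$ by
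$$(x,z)\mapsto\frac{\big(\sqrt{d+t-1}\,x+c_tz,\ \sqrt{d+t-1}\,z-c_tx\big)}{\sqrt{d+t}}.$$
Start from $\mathbf z(\mathbf c')$, and put $n_t=2d+\sum_{s\le t}c_s(4+c'_s)$. After step $t$, the two wires hold
$$\frac{n_t}{\sqrt{d+t}}\qquad\text{and}\qquad\sqrt{\frac{d+t-1}{d+t}}\Big(4+c'_t-\frac{c_tn_{t-1}}{d+t-1}\Big).$$
The partial sums of $\mathbf c$ have absolute value at most one, so $|n_t-2d|\le4+t$. Thus $0\le n_t\le3(d+t)$, and both values are nonnegative.

At step $d+1$, rotate the reference $z$ and the accumulator $x$ to $(z-x,z+x)/\sqrt2$. The second value is nonnegative, and the first equals
$$\frac{d/2-\langle\mathbf c,\mathbf c'\rangle}{2\sqrt d}.\tag{12}$$
The test ends by undoing these $d+1$ rotations in reverse order.

If $\mathbf c'\ne\mathbf c$, the value in Equation 12 is nonnegative. No wire is then clipped, and the test returns $\mathbf z(\mathbf c')$. The value is $\sqrt d/4$ for $\mathbf c'=\mathbf 0$, and it is $-\sqrt d/4$ for $\mathbf c'=\mathbf c$.

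**Step 3: the circuit.** Run the tests for $\mathbf c^1,\dots,\mathbf c^N$ in order, setting all angles to zero in tests with $i\notin B$. The wiring does not depend on $B$, and the depth is $D=(2d+2)N$. Use $\mathbf z(\mathbf 0)$ as the readout. For $i\notin B$, the output on $\mathbf z(\mathbf c^i)$ is $\|\mathbf z(\mathbf 0)\|^2$.

For $i\in B$, compare the trajectory $\mathbf z_j$ from $\mathbf z(\mathbf c^i)$ with the trajectory $\mathbf p_j\ge0$ from $\mathbf z(\mathbf 0)$. The latter is never clipped, so
$$\langle\mathbf p_j,\mathbf z_j\rangle=\langle\mathbf p_{j-1},\mathbf z_{j-1}\rangle+\langle\mathbf p_j,\sigma(-\mathbf U_j\mathbf z_{j-1})\rangle.$$
This inner product never decreases. The point reaches its own test unchanged, and there it gains $(\sqrt d/4)^2$. Since $\mathbf p_D=\mathbf z(\mathbf 0)$, the output is at least $\|\mathbf z(\mathbf 0)\|^2+d/16$.

The input $(1,\mathbf c^i/\sqrt d)$ has norm $\sqrt2$. It is mapped to $\mathbf z(\mathbf c^i)$ by a matrix with $\|\mathbf W_0\|_F^2\le24d+d^2\le2d^2$. After normalizing the input, $\mathbf W_0$ and the readout, the separation is at least $1/(160\sqrt d)$.

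**Step 4: attaining the full output range.** Let $u=\alpha(T-1)/\rho$. The hypothesis gives $u\ge8D\ge32$. By Equation 7, $(a_j/\Gamma)_j$ is the law of $j\sim\operatorname{Bin}(t,\alpha/\rho)$, where $t\in\{0,\dots,T-1\}$ is drawn with probability proportional to $\rho^t$.

Since $\rho\ge1$, we have $t\ge(T-1)/2$ with probability at least $1/2$. For such $t$, the binomial has mean in $[u/2,u]$ and variance at most $u$. Chebyshev's inequality gives
$$\sum_{u/4\le j\le5u/4}a_j\ge\Gamma/4.$$
Take $H=\lceil5u/4\rceil+1\le2u$. Each of these $a_j$ occurs $j-D+1\ge u/8$ times in Equation 8. The multiplier is therefore at least $\Gamma/64$, and Lemma 2 gives separation $c\,\Gamma/\sqrt{\log N}$. ∎

### A.3 Details of Corollary 1

**Rates.** Symmetrization and contraction give $\mathbb E\sup_f\operatorname{gap}(f)\le2\,\mathbb E\mathcal R_m(\mathcal F)$. The upper bounds follow from Appendix A.1 with $\mu=2^{k/2}$.

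For the lower bounds, apply Theorem 2 with $N=2m$, and let $\mathbf X$ be uniform on the shattered sequences. Take
$$\sigma_y(z)=\min\{\gamma,\max\{0,z-s\}\},\qquad L(y,\hat y)=\min\{|y-\hat y|,\gamma\},\qquad y=0.$$
For any sample, let $B$ be the set of unseen sequences. The corresponding network has empirical loss zero and expected loss at least $\gamma/2$. Hence $\sup_f\operatorname{gap}(f)\ge\gamma/2$ for every sample. Since $\alpha\le\lambda_T\le1/\kappa$, this proves the table.

**Minimax rates.** Empirical risk minimization has expected excess risk at most $\Delta_m$. Conversely, use the labels $y=\gamma\mathbf 1[\mathbf X\in B]$ for a uniformly random subset $B$. Some network has risk zero. On an unseen sequence, any prediction has expected loss at least $\gamma/2$. So every algorithm has expected risk at least $\gamma/4$ for some $B$.

**Failure of Equation 3.** Let $\kappa=2$, $k\ge3$ and $T=\lceil C\log(2m)/(2\alpha)\rceil$. The right side of Equation 3 is $O(m^{-1/2}\log m)$. By Theorem 2(b), the left side is at least $m^{-1/k-o(1)}$ for every sample. This remains true when $\mathbf U$ and $\mathbf v$ are fixed in advance.

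**Growing $k$.** Fix $\kappa>1$ and apply Theorem 2(b) with $k=\lceil\log_2N\rceil$. Then $N^{-(\log_2\kappa)/k}\ge1/\kappa$, so $\gamma=N^{-o(1)}$. Since $h\ge N$, we may append identity sublayers until there are $2\lceil\log_2h\rceil$ of them. With $N=2m$, the gap is at least $m^{-o(1)}$, which rules out every width-free polynomial rate. ∎
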